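# Stable Top-k Explanations Are Close to Thick Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses for top-$k$ explanations compare the gaps between saliency scores with the speed at which the scores can move. We prove a converse to these certificates. Let an arbitrary rule select $k$ features of $x\in\mathbb R^d$, and suppose that no $\ell_p$ perturbation smaller than a bounded radius $r(x)$ replaces more than $m$ of them. Then one Lipschitz saliency map reproduces the selection up to $5m$ features wherever $r(x)>0$, and its gaps certify this agreement up to radius $c\,r(x)/\Lambda_p$. Here $\Lambda_p=d^{1/p-1/2}$ for $p\le2$ and $\Lambda_p=\sqrt{\min\{p,\log 2d\}}$ for $p>2$. The loss is constant for Euclidean attacks. Its order is optimal for every $p$ among certificates based on a global Lipschitz bound into an absolute norm.

For Euclidean attacks of a fixed radius, the saliency map can also be the input gradient of a classifier, certified through its Hessian norm, while prescribed predictions are kept wherever they are robust. The loss in radius is then polynomial in $k/m$ and in the inverse of the fraction of data left uncertified, with no dependence on the dimension. The results concern existence and do not bound network size.

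## 1 Introduction

A saliency map is usually shown to a user as a list of its $k$ highest-scoring features, and small input perturbations can rewrite that list [10]. Chen et al. [8] propose to prevent this by making explanations *thick*. Their method, R2ET, widens the gaps between salient and non-salient features and penalizes the Hessian norm. They prove that a large ratio of gap to curvature preserves the ranking, and they observe that thickness predicts robustness in experiments.

This leaves open whether thickness is necessary. Many stable explanations might lie beyond the reach of every map with wide gaps and bounded derivatives. Training for thickness would then exclude good solutions regardless of model capacity.

**Challenges.** For a single class label, the distance to the decision boundary is a Lipschitz score that certifies the true robust radius [6, 12]. Explanations are evaluated by overlap, so a few features may change. Every feature can then be close to its own boundary although no perturbation changes many of them. A suitable saliency map must encode which changes can occur together.

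Lipschitz extension theorems do not directly supply such a map. The robust radius varies with the input, and stability imposes no condition across neighborhoods. Joining local solutions by a partition of unity introduces a dependence on the dimension. Finally, the saliency map of a model has to be a gradient.

**Contributions.** We show that every stable explainer is close to a thick saliency map (Theorem 4.3). In the Euclidean case, we realize such a map as the gradient of a classifier with prescribed robust predictions (Theorem 4.4). We prove that the loss in Theorem 4.3 has the optimal order in every $\ell_p$ threat model, among global certificates in absolute norms (Theorem 5.1).

**Results.** Allowing a constant factor in the number of replaced features, the worst-case ratio between the true radius and the best radius given by these certificates is as follows.

| Attack norm | Ratio |
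|---|---|
| $\ell_p$, $1\le p<2$ | $\Theta(d^{1/p-1/2})$ |
| $\ell_2$ | $\Theta(1)$ |
| $\ell_p$, $2<p<\infty$ | $\Theta(\sqrt{\min\{p,\log d\}})$ |
| $\ell_\infty$ | $\Theta(\sqrt{\log d})$ |

For a single label, the corresponding ratio is $1$ in every norm.

## 2 Related Work

**Robust explanations.** Curvature regularization [8, 9] and randomized smoothing [13] give sufficient conditions for stable saliency. Related certificates bound the number of errors in a segmentation [15, 19]. Stability under changes to the training data or the trained model is a separate question [7, 14]. The closest converse results that we know concern one label [6, 12].

**Prescribing explanations.** Anders et al. [2] alter gradients using directions normal to a low-dimensional data manifold. Srinivas and Fleuret [20] use the shift invariance of softmax. Alberti [1] realizes any vector field as a gradient outside a set of small measure. These results do not give a dimension-free ratio of gap to Hessian norm.

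**Lipschitz extension.** If an explainer is stable everywhere at one common radius, Theorem 4.3 follows, with other constants, by extending it from a net using [4, 16]. Our proof of the general case borrows Ball's duality and resolvent argument [4], the forward–backward martingales of [16], and martingale jump counting [18]. The new step is to count exits from balls of varying radius.

The gradient construction combines Lasry–Lions regularization [11], the use of auxiliary variables as in [3], and oscillations as in [1]. The lower bound is related to the classical failure of Lipschitz approximation from $\ell_p$ to $\ell_2$ for $p<2$ [5, Ch. 2].

## 3 Preliminaries

**Explainers and saliency maps.** Fix $1\le k<n$. An *explainer* is any map $S$ from $\mathbb R^d$ to the $k$-subsets of $[n]$. Write
$$F(x)=\mathbf 1_{S(x)},\qquad D(x,y)=|S(x)\setminus S(y)|.$$
The function $D$ is a pseudometric, and precision at $k$ equals $1-D/k$. A *saliency map* is a function $\mathcal I:\mathbb R^d\to\mathbb R^n$. For a $k$-set $T$ and $s\in\mathbb R^n$, let $\Delta(T,s)$ be the largest value of $|T\setminus T'|$ over top-$k$ sets $T'$ of $s$.

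A norm $N$ on scores is *absolute* if $N(v)$ depends only on the numbers $|v_i|$. One example is $\|v\|_{[M]}$, the Euclidean norm of the $M$ largest entries in absolute value. A smooth map is 1-Lipschitz into this norm exactly when every $M$ rows of its Jacobian have operator norm at most one. The letters $c,C$ denote positive universal constants.

**Threat model.** We call $S$ *$(r,m)$-stable at $x$* if $D(x,y)\le m$ whenever $\|y-x\|<r$.

The attacker in [8] must also preserve the prediction. For a common radius $r$, that setting reduces to ours one class at a time. At every point outside the class but within distance $r/2$ of one of its points, copy the explanation of such a point. This gives $(r/2,m)$-stability at the originally stable inputs of the class.

Let $\Lambda\ge1$ be the *martingale type 2 constant* of the attack norm. It is the least constant for which
$$\mathbb E\Big\|\sum_t\xi_t\Big\|^2\le\Lambda^2\sum_t\mathbb E\|\xi_t\|^2\tag{1}$$
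holds for all finite martingale difference sequences. For $\ell_p$ with $2\le p<\infty$, one has $\Lambda\le\sqrt{p-1}$ [17]. Comparing norms with $\ell_2$ when $p<2$, and with $\ell_{2+\log d}$ for large $p$, gives $\Lambda\le C\Lambda_p$, where
$$\Lambda_p=\begin{cases}d^{1/p-1/2},&1\le p\le2,\\ \sqrt{\min\{p,\log 2d\}},&2<p\le\infty.\end{cases}$$

## 4 Thickness via Explanation Robustness

Section 4.1 adapts the gap certificate to overlap, and Section 4.2 gives its converses. All proofs are in Appendix A.

### 4.1 Thickness with a tolerance

**Definition 4.1 ($m$-thickness).** For a $k$-set $T$, scores $s$ and a norm $N$, let
$$\Theta_m(T,s;N)=\inf\{N(v):\Delta(T,s+v)>m\}.$$

This extends the gap in the certificate of [8], rather than its average along a path.

**Proposition 4.2 (Certificate).** *If $\mathcal I$ is $L$-Lipschitz into $N$, then*
$$\|y-x\|<\Theta_m(T,\mathcal I(x);N)/L\quad\Longrightarrow\quad\Delta(T,\mathcal I(y))\le m.$$
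*If $T$ is a top-$k$ set of $s$ and $0\le m<\min\{k,n-k\}$ is an integer, then $\Theta_m(T,s;\ell_2)$ is within a factor $\sqrt2$ of*
$$\Big(\sum_{j=1}^{m+1}\big(s_{(k+1-j)}-s_{(k+j)}\big)^2\Big)^{1/2},$$
*where $s_{(1)}\ge\dots\ge s_{(n)}$.*

Thus Euclidean thickness is determined, up to a constant, by the nested gaps around rank $k$. The variant R2ET-mm of [8] rewards gaps of this kind.

### 4.2 Thick realizations of stable explanations

**Theorem 4.3 (Completeness).** *Fix a norm on $\mathbb R^d$ with constant $\Lambda$, an integer $0\le m<k$, and a bounded function $r:\mathbb R^d\to[0,\infty)$. Let $S$ be $(r(x),m)$-stable at every $x$. There is a saliency map $\mathcal I$, 1-Lipschitz into $\|\cdot\|_{[m+1]}$, such that*
$$\Theta_{5m}\big(S(x),\mathcal I(x);\|\cdot\|_{[m+1]}\big)\ge\frac{c\,r(x)}{\Lambda}\qquad\text{for every }x.$$

No regularity of $S$ or $r$ is assumed, and $r$ may vanish outside a data set. Wherever $r(x)>0$, the new explanation differs from $S(x)$ in at most $5m$ features. By the triangle inequality, it also certifies its own stability with tolerance $10m$ at the same radius, without reference to $S$.

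The next theorem uses the objects of R2ET itself: the gradient of a class probability and the spectral norm of its Hessian. Call a classifier *$r$-robust at $x$* if it is constant on the open ball of radius $r$ about $x$.

**Theorem 4.4 (Thick models).** *Let $d=n$ and use the Euclidean norm. Take any classifier $\hat y:\mathbb R^n\to[K]$ with $K\ge2$, any Borel explainer $S$, any data distribution $\mu$, and parameters $r>0$ and $\beta,\eta\in(0,1)$. There are a probability model $f=(f_1,\dots,f_K)$, a number $L>0$ such that every $\nabla f_\ell$ is $L$-Lipschitz, and a set $Z$ with $\mu(Z)\le\eta$, with the following properties.*

1. *The model predicts $\hat y(x)$ wherever $\hat y$ is $r$-robust.*
2. *If, in addition, $x\notin Z$ and $S$ is $(r,\beta k)$-stable at $x$, then*
$$\frac1L\,\Theta_{5\beta k}\big(S(x),\nabla f_{\hat y(x)}(x);\ell_2\big)\ge c\,\eta^2\beta^{5/2}r.$$

*If features are ranked by absolute gradient, the statement holds with $c\,\eta\beta^{3/2}r$ on the right.*

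**Connection to adversarial training.** Let $\hat y$ and $S$ come from any model, such as an adversarially trained ReLU network. Theorem 4.4 gives a thick model whose clean accuracy is at least the original robust accuracy. Outside $Z$, it nearly reproduces and certifies every explanation that was stable at a robust input. For fixed $\beta,\eta$, the radius shrinks by a constant factor.

**Connection to faithfulness.** The theorem assumes no relation between $S$ and $\hat y$. A classifier can therefore display the stable explanations of an unrelated model, with a valid certificate, even on full-dimensional data. Faithfulness has to be checked separately.

## 5 Analyses of Optimality

The dependence on the attack norm cannot be removed by choosing another absolute norm on scores. Nor can it be removed by replacing $5m$ with a larger constant multiple of $m$.

**Theorem 5.1 (Matching lower bound).** *For every $\beta\in(0,1)$ there are $d_0,C_\beta$ with the following property. Let $p\in[1,\infty]$ and $d=n=2k\ge d_0$. There are an explainer $S$, a finite set $E$ and $r>0$ such that $S$ is $(r,\beta k)$-stable in $\ell_p$ at every point of $E$. Yet for every absolute norm $N$ and every $\mathcal I$ that is 1-Lipschitz from $\ell_p$ into $N$,*
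$$\Theta_{k/200}(S(x),\mathcal I(x);N)\le C_\beta\,r/\Lambda_p$$
*on at least one percent of $E$.*

Two other features of Theorem 4.3 are also needed: the agreement is approximate, and the score norm is truncated.

**Proposition 5.2.**

1. *For $n=2k\ge4$ and $\varepsilon>0$, there is an explainer on $\mathbb R$ with $D\le2$ everywhere and the following property. If $\mathcal I$ has 1-Lipschitz coordinates and $S(x)$ is always a top-$k$ set of $\mathcal I(x)$, then $\Theta_m(S(x),\mathcal I(x);\ell_\infty)\le\varepsilon$ for all $x$ and all $m<k/2$.*
2. *Let $\mathcal I$ be 1-Lipschitz into $\ell_2$, let $S(x)\cap S(y)=\varnothing$, and let $0\le m\le k/8$ be an integer. For some $z\in\{x,y\}$,*
$$\Theta_m(S(z),\mathcal I(z);\ell_2)\le\sqrt{(m+1)/k}\,\|x-y\|.$$

An explainer that switches between disjoint sets across a hyperplane is $(r,0)$-stable at two such points at distance $2r$. Hence some power of $\beta$ is necessary in Theorem 4.4.

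## 6 Conclusion

For Euclidean attacks, stability and certifiable thickness are equivalent up to constant factors, once the explanation may change by a constant multiple of its tolerance. For other $\ell_p$ attacks, the optimal loss for global certificates in absolute norms has order $\Lambda_p$.

Three questions remain. We have not bounded the size or training time of networks that realize these maps. The best exponent of $\beta$ in Theorem 4.4 is undetermined. Theorem 5.1 does not cover local Lipschitz bounds or non-absolute score norms.

## A Proofs

### A.1 Gaps and replaced features

**Lemma A.1.** *Let $T$ be a $k$-set and $s\in\mathbb R^n$.*

1. *If $j$ disjoint pairs $(a,b)\in T\times T^c$ satisfy $s_a\le s_b$, then $\Delta(T,s)\ge j/2$.*
2. *Let $B\subseteq T$. Suppose $s_i\ge1-e_i$ on $T\setminus B$ and $s_i\le e_i$ on $T^c$. If $\Delta(T,s)\ge|B|+j$, then $\|e_J\|_2\ge\sqrt{j/2}$ for some set $J$ of $2j$ features.*

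*Proof.* For (1), form a top-$k$ set $T'$ by breaking ties against $T$. In each pair, $a\in T'$ implies $b\in T'$. Thus every pair meets $T\triangle T'$, which has at most $2\Delta(T,s)$ elements.

For (2), pair $j$ departing features outside $B$ with $j$ entering features. Each pair satisfies $1-e_a\le s_a\le s_b\le e_b$, so $e_a^2+e_b^2\ge1/2$. ∎

*Proof of Proposition 4.2.* For the first claim, take $v=\mathcal I(y)-\mathcal I(x)$.

For the second, put $h_j=s_{(k+1-j)}-s_{(k+j)}$. Exchanging the scores in the first $m+1$ pairs replaces $m+1$ features at squared cost $2\sum h_j^2$. Conversely, suppose $v$ replaces at least $m+1$ features. List the departing features by increasing original score and the entering ones by decreasing original score. The $j$th pair has original gap at least $h_j$. Closing these gaps requires $\|v\|_2^2\ge\frac12\sum h_j^2$. ∎

### A.2 Completeness: proof of Theorem 4.3

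**Roadmap.** We seek a slowly varying vector $u(x)$ close to $F(x)$. By duality, an obstruction would be a reversible Markov chain that changes the explanation quickly while taking short steps. Counting exits from stable balls rules this out.

**A Lipschitz radius.** Set
$$\rho(y)=\sup_x\{r(x)-\|x-y\|\}.$$
This function is finite, 1-Lipschitz and at least $r$. If $\|z-y\|<\rho(y)$, some $x$ has $r(x)>\|x-y\|+\|z-y\|$. Both $y$ and $z$ then lie in the stable ball of $x$. Hence
$$\|z-y\|<\rho(y)\quad\Longrightarrow\quad D(y,z)\le2m.\tag{2}$$
On $\Omega=\{\rho>0\}$, define
$$\delta(x,y)=\frac{\|x-y\|}{\max\{\rho(x),\rho(y)\}}.$$
Call $x,y\in\Omega$ *close* if $\delta(x,y)\le1/4$. Close points satisfy $\|x-y\|\le\rho(x)/3$.

**Lemma A.2 (Jump counting).** *Let $M_0,\dots,M_T$ be a martingale in the input space, and let $a>0$. The largest number of disjoint intervals $(t_1,t_2]$ with $\|M_{t_2}-M_{t_1}\|\ge a$ has expectation at most*
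$$4\Lambda^2a^{-2}\sum_{t=1}^T\mathbb E\|M_t-M_{t-1}\|^2.$$

*Proof.* Put $\sigma_0=0$. Let $\sigma_{i+1}$ be the first later time at which $M$ is at distance at least $a/2$ from $M_{\sigma_i}$, or $\infty$ if there is none. Each interval in the statement contains one of these times. Apply (1) to the differences $\mathbf 1\{\sigma_i<t\le\sigma_{i+1}\}(M_t-M_{t-1})$. This gives
$$\frac{a^2}{4}\Pr(\sigma_{i+1}\le T)\le\Lambda^2\,\mathbb E\sum_{t=1}^T\mathbf 1\{\sigma_i<t\le\sigma_{i+1}\}\|M_t-M_{t-1}\|^2.$$
Sum over $i$. ∎

**Lemma A.3 (Exits from stable balls).** *Let $(X_t)$ be a stationary reversible chain on a finite subset of $\Omega$. Suppose it moves only between close points and stays put with probability at least $7/8$ from every state. For a universal $C_0$ and every $T\ge0$,*
$$\mathbb E D(X_0,X_T)\le2m\Big(1+C_0\Lambda^2T\,\mathbb E\,\delta(X_0,X_1)^2\Big).$$

*Proof.* Divide the path into successive excursions. An excursion starting at $x$ ends when the chain first reaches distance at least $\rho(x)/4$ from $x$.

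Every step of this excursion starts at a point where $\frac34\rho(x)<\rho<\frac54\rho(x)$. Its length is therefore at most $\frac5{12}\rho(x)$. The whole excursion, including its endpoint, lies within $\frac23\rho(x)$ of $x$. If $Q$ excursions finish by time $T$, then (2) gives
$$D(X_0,X_T)\le2m(1+Q).\tag{3}$$

Assign the excursion the scale $s\in2^{\mathbb Z}$ with $s\le\rho(x)<2s$. For each scale define
$$\omega_s(y,z)=(z-y)\,\mathbf 1\big\{s/2\le\max\{\rho(y),\rho(z)\}<4s\big\}.$$
This function is antisymmetric, and its indicator equals one on every step of an excursion of scale $s$. For close points, $\|\omega_s\|\le4s\delta\le s$. Each pair contributes at no more than three scales, so
$$\sum_s s^{-2}\|\omega_s(y,z)\|^2\le48\,\delta(y,z)^2.\tag{4}$$

Fix $s$, and let $b(y)=\mathbb E[\omega_s(y,X_1)\mid X_0=y]$. The holding probability gives $\|b\|\le s/8$. Define
$$\xi_t=\omega_s(X_{t-1},X_t)-b(X_{t-1}),\qquad \zeta_t=\omega_s(X_t,X_{t-1})-b(X_t).$$
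The $\xi_t$ are martingale differences. By reversibility, so are the $\zeta_t$ when read from $T$ down to $1$. Both have second moment at most $4\mathbb E\|\omega_s(X_0,X_1)\|^2$.

On a completed excursion $(t_1,t_2]$ of scale $s$,
$$\sum_{t_1<t\le t_2}(\xi_t-\zeta_t)=2(X_{t_2}-X_{t_1})+b(X_{t_2})-b(X_{t_1}).$$
The right side has norm at least $s/4$. One of the two martingales therefore moves by at least $s/8$. By Lemma A.2, the expected number of completed excursions of scale $s$ is at most
$$C\Lambda^2Ts^{-2}\,\mathbb E\|\omega_s(X_0,X_1)\|^2.$$
Sum over $s$, and use (4) and (3). ∎

**Lemma A.4.** *Let $L_1=2\Lambda\sqrt{C_0m}$. There is $u:\Omega\to[0,1]^n$ such that*
$$\|u(x)-F(x)\|_2^2\le2m\ \ \text{on }\Omega,\qquad \|u(x)-u(y)\|_2\le L_1\delta(x,y)\ \ \text{for close }x,y.$$

*Proof.* By compactness of $([0,1]^n)^\Omega$, it suffices to satisfy the constraints on each finite subset. Suppose this fails on some finite set. The squared constraints are convex. The minimax theorem then gives weights $\pi_x\ge0$ and symmetric weights $w_{xy}\ge0$, the latter supported on distinct close pairs, such that
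$$\sum_x\pi_x\big(\|u(x)-F(x)\|_2^2-2m\big)+\frac12\sum_{x,y}w_{xy}\big(\|u(x)-u(y)\|_2^2-L_1^2\delta(x,y)^2\big)>0\tag{5}$$
for every $[0,1]^n$-valued $u$. The minimum over $u$ is positive, so we may perturb the weights to make every $\pi_x$ positive. Rescale so that $\sum\pi_x=1$.

For small $h>0$, the transition probabilities $P(x,y)=hw_{xy}/\pi_x$, $y\ne x$, define a chain as in Lemma A.3 with stationary law $\pi$. Put $\mathcal L=(\mathrm{Id}-P)/h$ and
$$u=(\mathrm{Id}+\mathcal L)^{-1}F=\sum_{t\ge0}\frac{h}{(1+h)^{t+1}}P^tF.$$
Thus $u(x)=\mathbb E[F(X_\tau)\mid X_0=x]$ for an independent geometric time $\tau$ of mean $1/h$. In particular, $u$ takes values in $[0,1]^n$.

Since $\mathcal Lu=F-u$, the terms of (5) involving $u$ sum to
$$\|F-u\|_\pi^2+\langle u,\mathcal Lu\rangle_\pi=\langle F,F-u\rangle_\pi=\mathbb E D(X_0,X_\tau).$$
Also, $\mathbb E\,\delta(X_0,X_1)^2=h\sum w_{xy}\delta(x,y)^2$. Lemma A.3 bounds the last display by
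$$2m+2C_0m\Lambda^2\sum_{x,y}w_{xy}\delta(x,y)^2,$$
which contradicts (5). ∎

**The saliency map.** Let $M=m+1$. Put $g=\rho u$ on $\Omega$ and $g=0$ elsewhere. For close points,
$$\|g(x)-g(y)\|_{[M]}\le\rho(x)\|u(x)-u(y)\|_2+\sqrt M\,|\rho(x)-\rho(y)|\le(L_1+\sqrt M)\|x-y\|.$$
For any other pair, each coordinate of $g(x)-g(y)$ has absolute value at most $\max\{\rho(x),\rho(y)\}\le4\|x-y\|$. Hence $\mathcal I=g/(C_1\Lambda\sqrt M)$ is 1-Lipschitz for a universal $C_1$.

Let $r(x)>0$ and $\|v\|_{[M]}\le r(x)/(20C_1\Lambda)$. Then $\mathcal I(x)+v$ is a positive multiple of $u(x)+v'$ with $\|v'\|_{[M]}\le\sqrt M/20$. Suppose $j=\Delta(S(x),u(x)+v')>5m$. Then $2j\ge M$, so every set $J$ of $2j$ coordinates satisfies
$$\|v'_J\|_2\le\sqrt{2j/M}\,\|v'\|_{[M]}\le\sqrt{2j}/20.$$
Lemma A.1(2), with $B=\varnothing$ and $e=|u(x)-F(x)|+|v'|$, gives
$$\sqrt{j/2}\le\sqrt{2m}+\sqrt{2j}/20.$$
Thus $0.81j\le4m$, a contradiction. ∎

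### A.3 Thick models: proof of Theorem 4.4

Put $m=\beta k$, $\theta=1/100$ and $\lambda=\theta r/(2\sqrt k)$. Let $F_\ell(y)=F(y)$ if $\hat y(y)=\ell$, and $F_\ell(y)=0$ otherwise.

**A smooth function of twice as many variables.** On $\mathbb R^n\times\mathbb R^n$, define
$$U_\ell(\xi,u)=\sup_y\Big\{\langle F_\ell(y),u\rangle-\frac{\|\xi-\theta y\|^2}{2\lambda}\Big\},\qquad G_\ell(z)=\min_{z'}\Big\{U_\ell(z')+\frac{\|z-z'\|^2}{\lambda}\Big\}.$$
The function $U_\ell+\|\xi\|^2/(2\lambda)$ is a finite-valued supremum of affine functions. Hence $V=U_\ell+\|\cdot\|^2/\lambda$ is $1/\lambda$-strongly convex, and its conjugate $V^*$ has a $\lambda$-Lipschitz gradient. Since $G_\ell(z)=\|z\|^2/\lambda-V^*(2z/\lambda)$, the gradient $\nabla G_\ell$ is $6/\lambda$-Lipschitz. It equals $2(z-z^*)/\lambda$, where $z^*$ is the unique minimizer.

The function $U_\ell$ is nondecreasing and 1-Lipschitz in each $u_i$. Translating $z'$ shows that $G_\ell$ inherits both properties, so
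$$0\le\partial G_\ell/\partial u_i\le1.\tag{6}$$

**Its value and gradient.** Fix $x$ and $u\in[\lambda,(1+\theta)\lambda]^n$. Write
$$z=(\theta x,u),\qquad a=(0,F_\ell(x)),\qquad z_0=z-\lambda a/2=(\theta x,u_0).$$
For $w=(w_1,w_2)$, set $R(w)=U_\ell(z_0+w)-\langle a,z_0+w\rangle+\|w\|^2/\lambda$. Completing the square gives
$$G_\ell(z)=\langle a,z\rangle-\frac\lambda4\|a\|^2+R(w^*),\qquad\nabla G_\ell(z)=a-\frac2\lambda w^*,$$
where $w^*$ minimizes $R$. Taking $y=x$ in the supremum yields
$$R(w)\ge\big(\tfrac12\|w_1\|^2+\|w_2\|^2\big)/\lambda.\tag{7}$$
Together with $G_\ell\le U_\ell$, this gives, for every $x$,
$$\tfrac34\lambda\|F_\ell(x)\|^2\le G_\ell(z)\le2\lambda k.\tag{8}$$

Now let $\hat y$ be $r$-robust at $x$. We have
$$R(0)=\sup_y\Big\{\langle F_\ell(y)-F_\ell(x),u_0\rangle-\frac{\theta^2\|x-y\|^2}{2\lambda}\Big\}.$$
The entries of $u_0$ lie in $[\lambda/2,(1+\theta)\lambda]$. Points with $\|y-x\|\ge r$ pay a penalty of at least $2\lambda k$, so they contribute at most zero. There are two cases.

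- If $\ell\ne\hat y(x)$, then $R(0)=0$. By (7), $w^*=0$, so $G_\ell(z)=0$ and $\nabla G_\ell(z)=0$.
- If $\ell=\hat y(x)$ and $S$ is $(r,m)$-stable at $x$, a nearby $y$ exchanges at most $m$ features. Each exchange gains at most $0.51\lambda$, so $R(w^*)\le R(0)\le0.51\lambda m$.

In the second case, (7) gives
$$\nabla G_\ell(z)=(\gamma,\,F(x)+\gamma'),\qquad\|\gamma\|^2\le4.08m,\quad\|\gamma'\|^2\le2.04m.\tag{9}$$

**Removing the auxiliary variables.** Put $\alpha=\eta\beta/2$. We choose a 1-periodic function $\psi$ with an exceptional set of length $\alpha$ in each period.

- For signed saliency, let $\psi'$ be $1$ minus a tent of base $\alpha$ and height $2/\alpha$. Then $\psi'\le1$, with equality off the exceptional set. Also $|\psi'|\le2/\alpha$ and $\operatorname{Lip}(\psi')\le4/\alpha^2$.
- For absolute saliency, let $\psi'$ alternate between equally long plateaus at $1$ and $-1$, joined by two linear ramps of length $\alpha/2$. Then $|\psi'|\le1$, with equality off the exceptional set, and $\operatorname{Lip}(\psi')\le4/\alpha$.

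In both cases $\psi'$ has mean zero and is at most one, so we can take $\psi$ to have values in $[0,1]$. For phases $\omega_i\in[0,1]$, define
$$u_i(x)=\lambda+\theta\lambda\,\psi\Big(\frac{x_i}{\theta\lambda}+\omega_i\Big),\qquad\varphi_\ell(x)=G_\ell(\theta x,u(x)).$$
Writing $\psi_i'$ for the derivative at the $i$th argument, we have
$$\partial_i\varphi_\ell=\theta\,\partial_{\xi_i}G_\ell+\psi_i'\,\partial_{u_i}G_\ell.\tag{10}$$
Each $\psi_i'$ depends only on $x_i$. By (6) and (10), $\nabla\varphi_\ell$ is therefore Lipschitz with constant at most
$$\frac{24\|\psi'\|_\infty^2}{\lambda}+\frac{\operatorname{Lip}(\psi')}{\theta\lambda}\le L_0:=\frac{C\sqrt k}{\alpha^\nu r},$$
where $\nu=2$ for signed saliency and $\nu=1$ for absolute saliency.

Let $B(x)$ be the set of features of $S(x)$ whose arguments are exceptional. For uniform random phases, $\mathbb E|B(x)|=\alpha k=\eta m/2$. By Markov's inequality and Fubini's theorem, we can fix phases for which $Z=\{x:|B(x)|>m/2\}$ has $\mu(Z)\le\eta$.

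Take $x$ as in part 2 of the theorem, and let $s$ be the signed or absolute gradient of $\varphi_{\hat y(x)}$ at $x$. Set $e=\theta|\gamma|+|\gamma'|$. By (9), $\|e\|\le1.45\sqrt m$. By (10), $s_i\ge1-e_i$ on $S(x)\setminus B(x)$, and $s_i\le e_i$ off $S(x)$. In the signed case, the latter uses $\psi'\le1$ and $\gamma_i'\ge0$, which follows from (6).

If $\Delta(S(x),s+v)>5m$, apply Lemma A.1(2) with $j=\Delta-|B(x)|>4.5m$ and error vector $e+|v|$. It gives $1.5\sqrt m<1.45\sqrt m+\|v\|$. Hence
$$\Theta_{5m}(S(x),s;\ell_2)\ge\sqrt m/20.\tag{11}$$

**The probability model.** Put $\kappa=1/(2\lambda kK)$ and
$$f_\ell=\frac1K+\kappa\Big(\varphi_\ell-\frac1K\sum_{j=1}^K\varphi_j\Big).$$
By (8), these functions are nonnegative, and they sum to one. Their gradients are Lipschitz with constant $L=2\kappa L_0$.

At an $r$-robust input, $\varphi_{\hat y(x)}$ is positive, while all other $\varphi_\ell$ and their gradients vanish. This proves part 1. It also gives $\nabla f_{\hat y(x)}(x)=\kappa(1-1/K)\nabla\varphi_{\hat y(x)}(x)$. By (11), the ratio in part 2 is at least $\sqrt m/(80L_0)\ge c\sqrt\beta\,\alpha^\nu r$. Substituting $\alpha=\eta\beta/2$ proves both versions. ∎

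### A.4 The lower bound: proof of Theorem 5.1

**The inputs.** We index $E$ by $\epsilon\in\{\pm1\}^q$ and write $h$ for Hamming distance.

- For $p\le2$, let $q$ be the largest odd integer at most $\beta^2k/3$. Put $x_\epsilon=(\epsilon,0)$ and $r=(\beta^2q/36)^{1/p}$. Distances equal $2h^{1/p}$.
- For $p>2$, let $q$ be the largest odd integer at most $\min\{p,\log_2d\}$. Put $x_\epsilon=(\langle\epsilon,\sigma\rangle)_{\sigma\in\{\pm1\}^q}$, padded with zeros, and $r=\beta^2q/36$. The $\ell_\infty$ distance is $2h$. Since $2^{q/p}\le2$, the $\ell_p$ distance lies in $[2h,4h]$.

For $d_0$ large, both cases have $1\le q\le\beta^2k/3$ and $8\sqrt q\le C_\beta r/\Lambda_p$. Adjacent vertices are at distance at most $4$, and distance below $2r$ implies $h<\beta^2q/36$.

**The explainer.** Arrange the features in $k$ pairs $i^+,i^-$. Choose $z_1,\dots,z_k$ independently and uniformly from $\{\pm1\}^q$. Put $\chi_i(\epsilon)=\operatorname{sign}\langle z_i,\epsilon\rangle$, which is nonzero because $q$ is odd. At $x_\epsilon$, report $i^+$ or $i^-$ according to this sign.

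Consider two vertices at distance $1\le h\le q/2$. Their signs can differ only if $|A|\le|B|$, where $A$ and $B$ are independent sums of $q-h$ and $h$ random signs. Every atom of $A$ has mass at most $(q-h)^{-1/2}$, and its atoms are spaced by two. The probability of different signs is thus at most
$$\frac{\mathbb E|B|+1}{\sqrt{q-h}}\le3\sqrt{h/q}.$$
For $h<\beta^2q/36$, this is at most $\beta/2$. Apply Hoeffding's inequality and a union bound. Since $4^qe^{-\beta^2k/2}<1$, we can fix the $z_i$ so that $D\le\beta k$ for all such pairs.

Extend $S$ by copying the explanation of a nearest point of $E$. If $\|y-x_\epsilon\|_p<r$, that nearest point is at distance below $2r$ from $x_\epsilon$. Hence $S$ is $(r,\beta k)$-stable on $E$.

**No thick realization.** Put $t=8\sqrt q$. Suppose that $\Theta_{k/200}>t$ on more than 99 percent of $E$. Let $\epsilon$ and $j\in[q]$ be uniform, and let $\epsilon^j$ be $\epsilon$ with coordinate $j$ flipped. Define, coordinatewise,
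$$w=\tfrac14\,\mathbb E\,|\mathcal I(x_\epsilon)-\mathcal I(x_{\epsilon^j})|.$$
Since $N$ is convex and absolute, $N(w)\le1$. Put
$$W_i=w_{i^+}+w_{i^-},\qquad H_i(\epsilon)=\mathcal I_{i^+}(x_\epsilon)-\mathcal I_{i^-}(x_\epsilon).$$

At a vertex of thickness greater than $t$, lower each reported score and raise each other score by the corresponding entry of $tw$. This change has norm at most $t$. By Lemma A.1(1), at most $k/100$ indices satisfy $\chi_iH_i\le tW_i$ at that vertex. Averaging over vertices and indices, we find an $i$ with
$$\Pr(\chi_iH_i>tW_i)\ge49/50.$$
Here $W_i>0$, since otherwise $H_i$ would be constant while $\chi_i$ is balanced.

Let $U$ be $H_i/(tW_i)$ clipped to $[-1,1]$, and let $Y=\langle z_i,\epsilon\rangle/\sqrt q$. Since $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, Hölder's inequality gives $\mathbb E|Y|\ge1/\sqrt3$. Also $U=\operatorname{sign}Y$ with probability at least $49/50$. By Cauchy–Schwarz,
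$$\mathbb E[UY]\ge\frac1{\sqrt3}-\frac2{\sqrt{50}}>\frac14.$$
On the other hand, $|\mathbb E[U\epsilon_j]|\le\frac12\mathbb E|U(\epsilon)-U(\epsilon^j)|$ for each $j$. Therefore
$$\mathbb E[UY]\le\frac{\sqrt q}{2}\cdot\frac{4W_i}{tW_i}=\frac14,$$
a contradiction. ∎

### A.5 Proof of Proposition 5.2

For (1), divide $\mathbb R$ into intervals of length $\varepsilon/k$, labeled cyclically by $[k]$. On an interval labeled $a$, report $([k]\setminus\{a\})\cup\{a+k\}$. Then $D\le2$ everywhere.

Within distance $\varepsilon$ of any input, $\mathcal I_a-\mathcal I_{a+k}$ takes both a nonnegative and a nonpositive value. Its absolute value is therefore at most $2\varepsilon$ everywhere. Lower the reported scores by $\varepsilon$ and raise the others by $\varepsilon$. This closes all $k$ gaps, and Lemma A.1(1) gives $\Delta\ge k/2$.

For (2), let $R>0$ be smaller than both thicknesses. If no such $R$ exists, the claim is immediate. Pair $S(x)$ with $S(y)$. At $x$, at most $2m$ pairs have a gap of at most $R/\sqrt{m+1}$ in favor of the reported feature. Otherwise, closing $2m+1$ of these gaps would cost at most $R$ and force $\Delta>m$. The same holds at $y$.

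On the remaining pairs, of which there are at least $k/2$, the score difference changes by at least $2R/\sqrt{m+1}$ between $x$ and $y$. Thus
$$\|x-y\|^2\ge\|\mathcal I(x)-\mathcal I(y)\|_2^2\ge\frac{kR^2}{m+1},$$
which proves the claim. ∎
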